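# A Random Rotation of the Eigenbasis Restores the Curse of Dimensionality for Neural Fields on Product Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of neural field density models whose inputs are $K$ randomly sampled Laplace–Beltrami eigenfunctions of $\mathcal M^D$. The closed connected manifold $\mathcal M$ and the number $R$ of marginal eigenfunctions are fixed, and $D$ grows. With $K=O(D)$ separable eigenfunctions, two hidden sine layers of polynomial width, with exponentially large weights, approximate any of the $R^D$ tensor product eigenfunctions in $L^2$. After a Haar-random rotation within each eigenspace, approximating one fixed density of the first coordinate takes exponentially many parameters. This holds at every depth, for weights up to $\exp(e^{cD})$. If $\mathcal M$ is homogeneous, and $K$, the depth and the logarithm of the weight bound are subexponential, it takes $R^{D-o(D)}$ parameters, essentially the size of the full tensor product basis. The separable encoding has a cost of its own. For $K$ polynomial in $D$ and at least a constant multiple of $D$, the best condition number of an accurate decoder for the same density is $\exp(\Theta(\sqrt{D\log D}))$. All statements hold with high probability over the encoding.

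## 1 Introduction

We ask how many parameters a neural field needs to represent a density on $\Omega=\mathcal M^D$. A linear expansion with $R$ basis functions per factor has $R^D$ coefficients. The NeuroPMD model of Consagra, Gu and Zhang (2025) is designed to avoid this growth. It draws $K$ tensor product eigenfunctions at random, optionally after rotating the basis within each eigenspace, and passes them to a sine network. The hidden layers must then rebuild whichever eigenfunctions were left out.

We show that two hidden layers can do so at polynomial size in the separable basis. In a typical rotated basis the size must be exponential, whatever the depth.

### 1.1 Related Work

Consagra et al. (2025) support their architecture with two results. The first, adapted from Bach (2017), is an approximation bound for networks without hidden layers. The second describes the frequencies that hidden layers generate on the torus, in the spirit of Yüce et al. (2022), but does not say which coefficients can be realized. They also observe better convergence with a rotated basis on $\mathbb T^4$, and ask in their Section S5.3.1 whether non-separable encodings are consistently better in high dimension. Eigenfunction inputs were used earlier by Koestler et al. (2022), and Bates (2014) bounds the number of leading eigenfunctions that embed a manifold. These works do not bound the size of the network that must invert a sampled encoding.

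Exponential lower bounds are known for linear combinations of fixed or random features (Barron, 1993; Yehudai and Shamir, 2019) and for networks of restricted depth (Eldan and Shamir, 2016; Safran, 2026). Random rotations give lower bounds for training algorithms (Abbe and Boix-Adserà, 2022). Our bound concerns representation, holds at every depth, and allows the weights to depend on the rotation. Its target is simple, and the difficulty lies in the encoding.

Several of our tools come from elsewhere. Lemma S1 adapts the heat flow proof of Brascamp–Lieb inequalities due to Carlen, Lieb and Loss (2004), in the form given for $SO(n)$ by Barthe et al. (2011). Rank-one tensor completion was reduced to linear systems over $\mathbb R$ and $\mathbb F_2$ by Singh, Shapiro and Zhang (2020) and by Gomez-Leos and López (2024). The latter use $O(D^2)$ random entries for fixed $R$, whereas we need $O(D)$ entries and a bound on the solution. Multiplying through logarithms goes back to Durbin and Rumelhart (1989), and sampling an integral representation is the method of Barron (1993). Theorem 3 uses the dominance of a few terms familiar from the random energy model (Derrida, 1981).

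### 1.2 Our Contribution

We prove three results, each valid for every closed connected $\mathcal M$ with a fixed marginal cutoff.

1. After a Haar-random rotation, networks with weights up to $\exp(e^{cD})$ need exponentially many parameters to improve on the uniform density for a one-coordinate target. On homogeneous spaces, including tori and products of spheres, we obtain an explicit trade-off against $R^D$ for every bounded target (Theorem 1).
2. Without the rotation, $O(D)$ random eigenfunctions and two hidden layers of polynomial width approximate every sparse tensor product expansion, using exponentially large weights (Theorem 2).
3. With polynomially many separable features, ill-conditioning is unavoidable for that one-coordinate target, even after normalizing the input. We find the exact order of the logarithm of the condition number (Theorem 3).

The first two results give an exponential separation between two orthonormal bases of the same eigenspaces. In terms of parameter count, non-separability alone is therefore no advantage.

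Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplemental Material.

## 2 Background and Models

### 2.1 Geometric Preliminaries

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of positive dimension. Integrals and $L^p$ norms refer to the normalized volume $\mu$. Let $\phi_0=1,\phi_1,\dots,\phi_{R-1}$, with $R\ge2$, be a real orthonormal eigenbasis for the Laplace–Beltrami eigenspaces below a fixed cutoff. The eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{R-1}$. Positive constants $c,C$ may change from line to line, and depend only on $\mathcal M$ and this basis unless stated otherwise. Limits are taken as $D\to\infty$, and $D\ge2$ throughout.

For $\mathbf i\in\{0,\dots,R-1\}^D$ put $\psi_{\mathbf i}(x)=\prod_d\phi_{i_d}(x_d)$. The *block* of $\lambda$ is $\mathcal I_\lambda=\{\mathbf i:\sum_d\lambda_{i_d}=\lambda\}$. Write $s_\lambda=|\mathcal I_\lambda|$ and $\Psi_\lambda=(\psi_{\mathbf i})_{\mathbf i\in\mathcal I_\lambda}$. The block of $\mathbf i$ is determined by how often each symbol occurs, so there are at most $(D+1)^{R-1}$ blocks.

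A nonzero eigenfunction $\phi$ of a closed connected manifold vanishes to finite order at every point (Aronszajn, 1957). Locally, some directional derivative of $\phi$ is therefore bounded away from zero. The van der Corput sublevel estimate (see Carbery, Christ and Wright, 1999) and compactness then give
$$\int|\phi|^{-p_0}\,d\mu<\infty\quad\text{for some }p_0>0.\tag{1}$$
In particular, nodal sets are null. We call $\mathcal M$ *homogeneous* if its isometries act transitively.

### 2.2 Model and Problem Formulation

Draw $\mathbf i_1,\dots,\mathbf i_K$ uniformly without replacement. We compare two instances of the encoding $\eta:\Omega\to\mathbb R^K$ of Consagra et al. (2025).

- The **separable encoding** has $\eta_k=\psi_{\mathbf i_k}$.
- The **rotated encoding** has $\eta_k=(A_\lambda\Psi_\lambda)_{\mathbf i_k}$ for $\mathbf i_k\in\mathcal I_\lambda$. The $A_\lambda\in SO(s_\lambda)$ are Haar distributed, independently of each other and of the indices.

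A fully connected network of depth $L$ computes
$$h^{(0)}=\eta(x),\qquad h^{(l)}=\sin\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)\quad(1\le l<L),\qquad v_\theta(x)=W^{(L)}h^{(L-1)},$$
and defines the density $f_\theta=e^{v_\theta}/\int e^{v_\theta}d\mu$. Let $\mathcal N(P,L,B)$, with $B\ge2$, be the networks of depth at most $L$ that have at most $P$ parameters, all in $[-B,B]$.

Our test case is
$$f_*(x)\propto\exp\phi_1(x_1).$$
On the torus this is a von Mises density in the first angle. The full tensor product basis represents it exactly. The error $\|f_*-1\|_2^2$ of the uniform density is a positive constant that does not depend on $D$.

## 3 Parameter Efficiency of Eigenfunction Encodings

### 3.1 Rotated Encodings

**Theorem 1.** *Let $\eta$ be the rotated encoding.*

*(a) There is $c>0$ such that, if $K\le e^{cD}$, the following holds with probability tending to one. Every network of any depth with at most $e^{cD}$ parameters, each of absolute value at most $\exp(e^{cD})$, satisfies*
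$$\|f_*-f_\theta\|_2^2\ge\|f_*-1\|_2^2-C/\sqrt D.$$

*(b) Let $\mathcal M$ be homogeneous. Fix a density $f\le\Gamma$, numbers $P,L,B$, and $\delta\in(0,1)$. Put*
$$\xi=\frac1\delta\sqrt{\frac{KPL\,(D+1)^R\log(BP)}{R^D}}.$$
*With probability at least $1-\delta$, every network in $\mathcal N(P,L,B)$ satisfies*
$$\|f-f_\theta\|_2^2\ge\|f-1\|_2^2-C\Gamma^2\xi,\qquad\int\sqrt{ff_\theta}\,d\mu\le\int\sqrt f\,d\mu+C\sqrt{\Gamma\xi}.$$

The two inequalities in (b) cover the squared error and the Fisher–Rao criterion used by Consagra et al. (2025). For bounded $\Gamma$, beating the uniform density by a fixed margin with fixed positive probability requires
$$KPL\log(BP)\ge R^{D-o(D)}.$$
If $K$, $L$ and $\log B$ are $e^{o(D)}$, this forces $P\ge R^{D-o(D)}$. On the exponential scale, the network then saves nothing over the tensor product basis.

**Remark 1.** The obstacle need not be a loss of information. On the torus with $K\ge5D$, the rotated encoding is injective with probability tending to one, so sufficiently large networks are universal (Section S2).

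The networks in Theorem 1 can have doubly exponential Lipschitz constants, so Lipschitz concentration on $SO(s)$ does not help. The proof uses a concentration inequality that needs only boundedness.

### 3.2 Separable Encodings

**Theorem 2.** *Let $\eta$ be the separable encoding, let $\delta\in(0,1)$, and let $C(D+\log(1/\delta))\le K\le R^D$. With probability at least $1-\delta$, the following holds for every $\varepsilon\in(0,1)$ and every $v=\sum_{\mathbf i}c_{\mathbf i}\psi_{\mathbf i}$ with $J\ge1$ nonzero coefficients.*

*(a) If $\sum|c_{\mathbf i}|\le1$, some network with $L=3$ satisfies $\|v-v_\theta\|_2\le\varepsilon$, with $P\le J(K/\varepsilon)^C$ and $\log B\le(K/\varepsilon)^C$.*

*(b) If $\sum|c_{\mathbf i}|\,\|\psi_{\mathbf i}\|_\infty\le V$ with $V\ge1$, and $f\propto e^v$, some network with $L=3$ satisfies $\|f-f_\theta\|_2\le\varepsilon\|f\|_2$, with $P\le J(KV/\varepsilon)^C$ and $\log B\le(KV/\varepsilon)^C$.*

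None of the terms of $v$ needs to have been sampled. For example, (b) gives polynomial size for all pairwise interaction models in the $\phi_j$ with bounded coefficients. The construction uses no multiplication rule for eigenfunctions. The first layer computes the logarithms and signs of the features. The second takes linear combinations of these and exponentiates.

Now take $K=\lceil CD\rceil$, the target $f_*$ and a small fixed accuracy. With weights up to $\exp(D^C)$, the separable encoding needs at most $D^C$ parameters, and the rotated encoding needs at least $e^{cD}$.

### 3.3 Conditioning of Separable Encodings

One might hope to avoid the large weights of Theorem 2 by normalizing the input. To test this we use a scale-free measure. A *decoder* is any continuous $F:\mathbb R^K\setminus\{0\}\to\mathbb R$ for which $F\circ\eta$ is bounded. It defines $f_F\propto e^{F\circ\eta}$ and has condition number
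$$\kappa_F(x)=\sup_{0<\|z-\eta(x)\|_\infty\le\|\eta(x)\|_\infty/2}\ \frac{|F(z)-F(\eta(x))|}{\|z-\eta(x)\|_\infty/\|\eta(x)\|_\infty}.$$

**Theorem 3.** *Let $\eta$ be the separable encoding with $K\le D^r$, where $r>1$ is fixed. Constants may depend on $r$. Each statement holds with probability tending to one.*

*(a) Uniformly over all decoders,*
$$\|f_*-f_F\|_2^2\ge\|f_*-1\|_2^2-C\mu\big\{\kappa_F>e^{c\sqrt{D\log D}}\big\}-o(1).$$

*(b) If $K\ge CD$ and $\varepsilon>0$ is fixed, some network with $L=3$ and $P\le D^C$ has $\|f_*-f_\theta\|_2\le\varepsilon$. Its condition number is at most $e^{C\sqrt{D\log D}}$ outside a set of measure $1/D$.*

**Remark 2.** A network with widths and weights at most $D^r$ is $D^{2rL}$-Lipschitz in the maximum norm. Also $\int\|\eta\|_\infty^2d\mu\le K$. Whether the input is $\eta$ or $\eta/\|\eta\|_\infty$, the condition number is thus at most $D^{CL}$ outside a set of measure $o(1)$. By (a), such a network needs depth $L\ge c\sqrt{D/\log D}$ to beat the uniform density by a fixed margin. Hence Theorem 2 cannot hold with polynomially bounded weights at any fixed depth.

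## 4 Conclusion

Random eigenfunction encodings can avoid exponential parameter growth, but this depends on the basis chosen within each eigenspace. The separable basis admits small but ill-conditioned decoders. A typical rotated basis admits no small decoder, even with very large weights.

The results are asymptotic in $D$ and concern approximation. They do not show that gradient methods find the networks of Theorem 2. Theorem 1 does not cover structured rotations, such as the plane waves that Consagra et al. (2025) use on $\mathbb T^4$. It does show that any proof of efficiency for a rotated basis must use structure that most rotations lack.

---

# SUPPLEMENTAL MATERIAL

## S1 Proofs

Both lower bounds start from one inequality. For densities $f\le\Gamma$ and $\hat f$, put $g=(f-1)/\Gamma$ and $G=\min(1,\hat f/\Gamma)$. Then $|g|\le1$ and $\int g\,d\mu=0$. Truncating $\hat f$ at $\Gamma$ and expanding the square gives
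$$\|f-\hat f\|_2^2\ge\|f-\Gamma G\|_2^2\ge\|f-1\|_2^2-2\Gamma^2\int gG\,d\mu.\tag{S.1}$$

### S1.1 Proof of Theorem 1

Put $u_\lambda=\Psi_\lambda/|\Psi_\lambda|$, which is defined almost everywhere. Call a block *$s$-spread* if
$$\Big\|\int u_\lambda u_\lambda^{\top}d\mu\Big\|_{\rm op}\le\frac1s.$$
This matrix has trace one, so $s\le s_\lambda\le R^D$. In the next two lemmas the indices are fixed, and every block containing one of them is assumed to be $s$-spread, with $s\ge2$. Probabilities and expectations refer to the rotations.

**Lemma S1.** *Let $h:\Omega\times\mathbb R^K\to[-1,1]$ be measurable, and continuous in its second argument. Then $Y=\int h(x,\eta(x))\,d\mu$ satisfies*
$$\mathbb P(|Y-\mathbb EY|>\tau)\le2e^{-s\tau^2/4}\qquad(\tau>0).$$

*Proof.* Let $\mathbb G=\prod_\lambda SO(s_\lambda)$, taken over the sampled blocks, with the bi-invariant Frobenius metric. Put $m=s/2$.

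For almost every $x$, let $\Pi_x$ project the Lie algebra onto the orthogonal complement of $\{X:X_\lambda u_\lambda(x)=0\text{ for all }\lambda\}$. In a basis whose first vector is $u_\lambda(x)$, it keeps the first row and column of the skew matrix $X_\lambda$. Therefore
$$\int\|\Pi_xX\|^2d\mu=2\sum_\lambda\int|X_\lambda u_\lambda|^2d\mu\le\|X\|^2/m.\tag{S.2}$$

Regard $e^{\tau h(x,\eta(x))}$ as a function of $A\in\mathbb G$, and let $U_x(t,A)$ be the logarithm of its heat evolution. For $t>0$ it is smooth, with derivatives bounded uniformly in $x$, and
$$\partial_tU_x=\Delta U_x+\|\nabla U_x\|^2.$$
The initial function is invariant under right multiplication by rotations fixing every $u_\lambda(x)$. The heat flow preserves this invariance. Thus $\nabla U_x=AX_x$ with $X_x=\Pi_xX_x$.

Let $\bar X=\int X_x\,d\mu$. By Cauchy–Schwarz and (S.2),
$$\|\bar X\|^2=\int\langle X_x,\Pi_x\bar X\rangle\,d\mu\le\Big(\int\|X_x\|^2d\mu\Big)^{1/2}\frac{\|\bar X\|}{\sqrt m}.$$
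Consequently $U=m\int U_x\,d\mu$ satisfies
$$\partial_tU=\Delta U+m\int\|X_x\|^2d\mu\ge\Delta U+\|\nabla U\|^2.$$
This says that $\partial_te^U\ge\Delta e^U$, so $\mathbb Ee^U$ is nondecreasing in $t$.

Since $\mathbb G$ is compact and connected, the heat evolution converges to the mean. Comparing $t\to0$ with $t\to\infty$, and then using Hoeffding's lemma, gives
$$\mathbb Ee^{m\tau Y}\le\exp\Big(m\int\log\mathbb Ee^{\tau h(x,\eta(x))}d\mu\Big)\le\exp\big(m\tau\,\mathbb EY+m\tau^2/2\big).$$
Apply Markov's inequality, and repeat with $-h$. ∎

For a network $\theta$ and $t\in\mathbb R$, put $G_{\theta,t}=\min(1,e^{v_\theta+t})$.

**Lemma S2.** *Fix a measurable $g$ with $|g|\le1$, and put $\mathcal E=P(L\log(BP)+D)$. With probability at least $1-\delta$, all $\theta\in\mathcal N(P,L,B)$ and $t\in\mathbb R$ satisfy*
$$\Big|\int g\,(G_{\theta,t}-\mathbb EG_{\theta,t})\,d\mu\Big|\le C\sqrt{\frac{\mathcal E+\log(1/\delta)}s}.$$

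*Proof.* For every rotation, $|\eta_k|\le\max_\lambda|\Psi_\lambda|\le Z:=C^D$. There are at most $LP^L$ choices of depth and widths. Fix one.

If each parameter moves by at most $\zeta$, the maximal change $e_l$ in layer $l$ obeys $e_l\le BPe_{l-1}+\zeta PZ$. Hence $v_\theta$ moves by at most $\zeta Z(BP)^L$.

The map $y\mapsto\min(1,e^y)$ is 1-Lipschitz, and $|v_\theta|\le BPZ$. Restricting $t$ to $[-BPZ-D\log R,\,BPZ]$ therefore changes $G_{\theta,t}$ by at most $R^{-D}$.

Discretize this interval with mesh $R^{-D}$, and the parameters with mesh $R^{-D}/(Z(BP)^L)$. We obtain at most $e^{C\mathcal E}$ pairs $(\theta,t)$ that approximate every $G_{\theta,t}$ within $3R^{-D}\le3/s$, uniformly in $x$ and in the rotation. Lemma S1 and a union bound finish the proof. ∎

*Proof of Theorem 1(b).* If $\xi\ge1/3$, both claims are trivial for large $C$. Otherwise
$$s:=\frac{\delta R^D}{2K(D+1)^{R-1}}\ge2.$$
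Blocks of size less than $s$ contain at most $s(D+1)^{R-1}$ indices in total. With probability at least $1-\delta/2$, none of these indices is sampled. Condition on such a sample.

The transitive group $\mathrm{Isom}(\mathcal M)^D$ acts orthogonally on the span of each block. Thus $|\Psi_\lambda|^2$ is constant, and it equals its integral $s_\lambda$. It follows that $\int u_\lambda u_\lambda^\top d\mu=I/s_\lambda$, so all sampled blocks are $s$-spread.

The vectors $A_\lambda\Psi_\lambda(x)$ are independent and uniform on spheres whose radii do not depend on $x$. Hence $\mathbb EG_{\theta,t}(x)$ is constant in $x$. For $g$ of mean zero, Lemma S2 with failure probability $\delta/4$ now gives
$$\sup_{\theta,t}\Big|\int gG_{\theta,t}\,d\mu\Big|\le C\xi.\tag{S.3}$$
Taking $g=(f-1)/\Gamma$ and using (S.1) proves the first inequality.

For the second, let $a=\int\sqrt f\,d\mu$ and $g=(\sqrt f-a)/\sqrt\Gamma$. Since $v_\theta/2$ belongs to the same class, (S.3) applies to $\min(1,\sqrt{f_\theta}/\tau)$ for every $\tau>0$. We have $\sqrt{f_\theta}\le\min(\tau,\sqrt{f_\theta})+f_\theta/\tau$ and $\int\sqrt{f_\theta}\,d\mu\le1$. Therefore
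$$\int\sqrt{ff_\theta}\,d\mu\le a+C\sqrt\Gamma\,\tau\xi+\sqrt\Gamma/\tau.$$
Choose $\tau=\xi^{-1/2}$. ∎

On a general manifold $|\Psi_\lambda|$ is not constant, and spreading needs a separate argument. Let $\bar\lambda=R^{-1}\sum_j\lambda_j$ and $\varepsilon_0=\frac12\min\{|\lambda_j-\bar\lambda|:\lambda_j\ne\bar\lambda\}$.

**Lemma S3.** *For large $D$, every block with $|\lambda/D-\bar\lambda|\le\varepsilon_0$ is $e^{cD}$-spread.*

*Proof.* Split the coordinates into $n=\lfloor D/R\rfloor$ groups of size $R$ and a remainder. The *profile* of $\mathbf i\in\mathcal I_\lambda$ lists its eigenvalue sums over the groups. The subvector $\Psi_\sigma$ of $\Psi_\lambda$ with profile $\sigma$ is a tensor product of $n$ block vectors of $\mathcal M^R$ and one vector for the remainder.

Call a group *rich* if its block in $\mathcal M^R$ has at least two elements. This depends only on the profile. A group that is not rich has entries $(j,\dots,j)$, since otherwise they could be permuted. Moreover $\lambda_j\ne\bar\lambda$, since otherwise $(0,1,\dots,R-1)$ would have the same sum.

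**Most of the mass has many rich groups.** Let $q_j$ be the fraction of entries of $\mathbf i$ equal to $j$. We have $|\lambda/D-\lambda_j|\le(1-q_j)\lambda_{R-1}$. So $q_j\le1-c_1$ whenever $\lambda_j\ne\bar\lambda$, where $c_1=\varepsilon_0/\lambda_{R-1}$.

Permute the entries of $\mathbf i$ uniformly at random. A given group then fails to be rich with probability at most $\sum_{j:\lambda_j\ne\bar\lambda}q_j^R\le1-c_1$. A transposition changes the number of rich groups by at most two. By the concentration inequality for permutations (Maurey, 1979), this number deviates from its mean by more than $\tau$ with probability at most $2e^{-c\tau^2/D}$.

Call a profile *poor* if it has fewer than $c_1n/2$ rich groups. The permuted index has a poor profile with probability at most $e^{-cD}$. The probability weights $\int\psi_{\mathbf i}^2/|\Psi_\lambda|^2d\mu$ on $\mathcal I_\lambda$ are permutation invariant. Hence
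$$w:=\sum_{\sigma\text{ poor}}\frac{|\Psi_\sigma|^2}{|\Psi_\lambda|^2}\qquad\text{satisfies}\qquad\int w\,d\mu\le e^{-cD}.$$

**Rich groups reduce correlation.** For $y,y'\in\mathcal M^R$, let $\gamma(y,y')$ be the largest absolute cosine between $\Psi'(y)$ and $\Psi'(y')$, over block vectors $\Psi'$ of $\mathcal M^R$ with at least two entries. Given $y'$ with $\Psi'(y')\ne0$, choose a nonzero $z\perp\Psi'(y')$. If $\Psi'(y)$ is parallel to $\Psi'(y')$, then $y$ lies in the nodal set of the nonzero eigenfunction $\langle z,\Psi'\rangle$. Thus $\gamma<1$ almost everywhere. Choose $\vartheta\in(0,1)$ such that $\{\gamma>\vartheta\}$ has measure at most $c_1/8$.

Take independent $x,x'\sim\mu$. By Hoeffding's inequality, except with probability $e^{-cD}$, at most $c_1n/4$ groups have $\gamma>\vartheta$. Cosines multiply under tensor products. On this event, every profile that is not poor therefore satisfies
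$$|\langle\Psi_\sigma(x),\Psi_\sigma(x')\rangle|\le\vartheta^{c_1n/4}|\Psi_\sigma(x)|\,|\Psi_\sigma(x')|.$$
Summing over profiles with Cauchy–Schwarz gives
$$|\langle u_\lambda(x),u_\lambda(x')\rangle|\le\vartheta^{c_1n/4}+\sqrt{w(x)w(x')}.$$
We conclude that
$$\Big\|\int u_\lambda u_\lambda^\top d\mu\Big\|_F^2=\iint\langle u_\lambda(x),u_\lambda(x')\rangle^2\,d\mu\,d\mu\le e^{-cD}.\qquad∎$$

*Proof of Theorem 1(a).* By Hoeffding's inequality, a uniform index violates the hypothesis of Lemma S3 with exponentially small probability. Let $c$ in the theorem be small enough. Then, with probability tending to one, all sampled blocks are $e^{c'D}$-spread, for a constant $c'>4c$.

Take $P=L=\lfloor e^{cD}\rfloor$ and $B=\exp(e^{cD})$, so that $\mathcal E\le e^{4cD}$ for large $D$. Let $g=(f_*-1)/\|f_*\|_\infty$, which depends only on $x_1$. Lemma S2 with $\delta=1/D$ shows that $\int g(G_{\theta,t}-\mathbb EG_{\theta,t})\,d\mu$ is exponentially small, uniformly in $\theta$ and $t$.

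The function $\mathbb EG_{\theta,t}$ depends on $x$ only through the norms $|\Psi_\lambda(x)|$, which are symmetric in $x_1,\dots,x_D$. Thus
$$\Big|\int g\,\mathbb EG_{\theta,t}\,d\mu\Big|=\Big|\int\frac1D\sum_dg(x_d)\,\mathbb EG_{\theta,t}\,d\mu\Big|\le D^{-1/2}.$$
Now apply (S.1). ∎

### S1.2 Proof of Theorem 2

From here to the end of Section S1, $\eta$ is the separable encoding.

**Lemma S4.** *Let $K\ge C(D+\log(1/\delta))$. With probability at least $1-\delta$, for every $\mathbf i$ there are $\alpha\in\mathbb R^K$ with $\|\alpha\|_1\le2R\sqrt D$ and $S\subset\{1,\dots,K\}$ such that, almost everywhere,*
$$\log|\psi_{\mathbf i}|=\sum_k\alpha_k\log|\eta_k|,\qquad\operatorname{sgn}\psi_{\mathbf i}=\prod_{k\in S}\operatorname{sgn}\eta_k.$$

*Proof.* The conclusion is preserved when features are added, so we may sample with replacement. Put $n=(R-1)D$ and
$$\mathbf a(\mathbf i)=(1\{i_d=j\})_{d\le D,\ 1\le j<R}\in\{0,1\}^n.$$
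Since $\phi_0=1$, the quantity $\log|\psi_{\mathbf i}(x)|$ is linear in $\mathbf a(\mathbf i)$ over $\mathbb R$, and the sign bit of $\psi_{\mathbf i}(x)$ is linear in it over $\mathbb F_2$. It suffices to express $\mathbf a(\mathbf i)$ through the $\mathbf a(\mathbf i_k)$ over both fields.

**Over $\mathbb F_2$.** Suppose $y\in\mathbb F_2^n$ has $y_{d,j}=1$. Changing $i_d$ from $0$ to $j$ changes $\langle\mathbf a(\mathbf i),y\rangle$, so this product is nonzero with probability at least $1/R$. The sampled vectors therefore fail to span with probability at most $2^ne^{-K/R}\le\delta/2$.

**Over $\mathbb R$.** For a unit vector $y$, the variable $X=\langle\mathbf a(\mathbf i),y\rangle$ is a sum of independent terms $X_d$, each uniform on the list $0,y_{d,1},\dots,y_{d,R-1}$. We have
$$\operatorname{Var}X_d\ge R^{-2}\sum_jy_{d,j}^2,\qquad(X_d-\mathbb EX_d)^2\le R\operatorname{Var}X_d.$$
Thus $\mathbb EX^2\ge R^{-2}$ and $\mathbb EX^4\le8(R+3)(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge1/(2R))\ge c$.

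These events are unions of two half-spaces in $\mathbb R^n$, so they form a class of VC dimension $O(n)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta/2$, a sample of size $C(n+\log(1/\delta))$ meets every set of probability at least $c$ in such a class.

On that event, $\max_k|\langle\mathbf a(\mathbf i_k),y\rangle|\ge\|y\|_2/(2R)$ for all $y$. Equivalently, the convex hull of the $\pm\mathbf a(\mathbf i_k)$ contains the ball of radius $1/(2R)$. Finally, $\|\mathbf a(\mathbf i)\|_2\le\sqrt D$. ∎

**Lemma S5.** *Let $T\ge1$, $\zeta,\beta\in(0,1)$ and $Q=T+\log(12/\zeta)$, and let $\nu$ be a probability measure on $\mathbb R$. There are functions $\ell,\chi$ with*
$$|\ell(t)-\log|t||\le\zeta,\qquad|\chi(t)-1\{t<0\}|\le\zeta$$
*for all $e^{-T}\le|t|\le e^T$ outside a set of $\nu$-measure at most $\beta$. Each is a constant plus $H=\lceil128Q^2\zeta^{-2}\log(4/\beta)\rceil$ sinusoids of frequency at most $e^Q$, with absolute coefficients summing to at most $4Q$.*

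*Proof.* The Frullani and Dirichlet integrals give
$$\log|t|=\int_0^\infty(\cos\omega-\cos t\omega)\frac{d\omega}\omega,\qquad1\{t<0\}=\frac12-\frac1\pi\int_0^\infty\sin(t\omega)\frac{d\omega}\omega.$$
For the stated $t$, the range $\omega<e^{-Q}$ contributes at most $2e^{T-Q}$ to either integral. By integration by parts, the range $\omega>e^Q$ contributes at most $4e^{T-Q}$. Truncation thus costs at most $\zeta/2$.

Each truncated integral is the expectation of a variable bounded by $4Q$, with $\log\omega$ uniform on $[-Q,Q]$. Replace it by an average of $H$ independent samples. For fixed $t$, Hoeffding's inequality bounds the probability that either average errs by more than $\zeta/2$ by $4e^{-H\zeta^2/(128Q^2)}\le\beta$. Fubini's theorem gives a suitable realization. ∎

**Lemma S6.** *Let $Y,U\ge1$, $\varepsilon\in(0,1)$ and $\Lambda=\lceil C(U+\log(Y/\varepsilon))\rceil$. There is a sum $E$ of $\Lambda^2+1$ sinusoids with*
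$$|E(u)-e^u|\le\varepsilon(e^u+1)\qquad(-U\le u\le1+\log Y).$$
*Its frequencies are at most $2\pi\Lambda$, and its absolute coefficients sum to at most $eY/\sqrt\varepsilon$.*

*Proof.* Put $A=eY/\sqrt\varepsilon$ and $w=u-\log A$. On the stated interval we have $|w|\le\Lambda/2$, and
$$\frac A2\operatorname{sech}w=\frac{e^u}{1+e^{2u}/A^2}$$
is within $\varepsilon e^u$ of $e^u$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\operatorname{sech}(w+j\Lambda)=\frac\pi\Lambda\sum_{n\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi^2n}\Lambda\Big)\cos\frac{2\pi nw}\Lambda.$$
Let $E$ be $A/2$ times the part of the right side with $|n|\le\Lambda^2$. The terms $j\ne0$ and $|n|>\Lambda^2$ cause a total error of at most $CAe^{-\Lambda/2}\le\varepsilon$. The coefficients are positive, and evaluating at $w=0$ bounds their sum by $A$. ∎

Set $\rho=\exp\big(\frac DR\sum_j\int\log|\phi_j|\,d\mu\big)$, so that $|\log\rho|\le CD$ by (1). Define
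$$\Omega_T=\{x:e^{-T}\le|\eta_k(x)|/\rho\le e^T\text{ for all }k\}.$$

**Lemma S7.** *Assume $K\ge D$ and the conclusion of Lemma S4. Let $v,J,V$ be as in Theorem 2(b), and let $T\ge1$, $\varepsilon,\beta\in(0,1)$ and $N=(KT\log(4/\beta)/\varepsilon)^C$. Some network with $L=3$ and $P\le JN$ has these properties.*

1. *On $\Omega_T$, outside a set of measure at most $\beta$, we have $|v_\theta-v|\le C\varepsilon\sum|c_{\mathbf i}|(|\psi_{\mathbf i}|+1)$.*
2. *Everywhere, $|v_\theta|\le eV/\sqrt\varepsilon$.*
3. *Its parameters are bounded by $VNe^{T+CD}$. Its Lipschitz constant, as a function of the input in the maximum norm, is at most $VNe^T/\rho$.*

*Proof.* Apply Lemma S5 to the law of each $\eta_k/\rho$, with $\zeta=\varepsilon/(4RK)$ and exceptional measure $\beta/K$. The sinusoids of the resulting $\ell_k,\chi_k$ form the first hidden layer.

For a term $\psi_{\mathbf i}$ of $v$, take $\alpha$ and $S$ from Lemma S4 and put
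$$\hat u=\sum_k\alpha_k\big(\ell_k(\eta_k/\rho)+\log\rho\big),\qquad\hat n=\sum_{k\in S}\chi_k(\eta_k/\rho).$$
Both are affine in the first hidden layer. On $\Omega_T$, outside the exceptional sets,
$$|\hat u-\log|\psi_{\mathbf i}||\le\varepsilon,\qquad|\cos(\pi\hat n)-\operatorname{sgn}\psi_{\mathbf i}|\le\varepsilon.$$
There we also have $-U\le\hat u\le1+\log Y$, where $U=2R\sqrt D(T+|\log\rho|)+1$ and $Y=\|\psi_{\mathbf i}\|_\infty\in[1,C^D]$. With $E$ from Lemma S6,
$$|E(\hat u)\cos(\pi\hat n)-\psi_{\mathbf i}|\le C\varepsilon(|\psi_{\mathbf i}|+1).$$

By the product-to-sum formula, $E(\hat u)\cos(\pi\hat n)$ is a combination of $2(\Lambda^2+1)$ sines of affine functions of $(\hat u,\hat n)$. Its absolute coefficients sum to at most $eY/\sqrt\varepsilon$. These sines, over all $J$ terms, form the second hidden layer. Summing with weights $c_{\mathbf i}$ proves properties 1 and 2.

The hidden widths are $2KH$ and at most $2J\max(\Lambda^2+1)$, which gives the parameter count. The first-layer weights are at most $12e^T/(\zeta\rho)$, with one nonzero entry per row. Each second-layer row has absolute sum at most $C\Lambda KQ$. The output weights have absolute sum at most $eV/\sqrt\varepsilon$, and biases can be reduced modulo $2\pi$. This proves property 3. ∎

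*Proof of Theorem 2.* By (1), $\int|\psi_{\mathbf i}|^{-p_0}d\mu\le C^D$ for some $p_0>0$ common to all $\mathbf i$. Also $\|\psi_{\mathbf i}\|_\infty\le C^D$. Markov's inequality gives $\mu(\Omega\setminus\Omega_T)\le\beta$ for $T=C(D+\log(K/\beta))$. Property 1 then holds outside a set of measure $2\beta$.

For (a), we may take $V=C^D$. Properties 1 and 2 give
$$\|v_\theta-v\|_2^2\le C\varepsilon^2+C\beta V^2/\varepsilon.$$
Choose $\beta=\varepsilon^3/V^2$.

For (b), apply Lemma S7 with $\varepsilon/V$ in place of $\varepsilon$. Then $|v_\theta-v|\le C\varepsilon$ outside a set of measure $2\beta$. Everywhere, $|v|$ and $|v_\theta|$ are at most $W:=eV^{3/2}/\sqrt\varepsilon$. The choice $\beta=\varepsilon^2e^{-4W}$ yields
$$\|e^{v_\theta}-e^v\|_p\le C\varepsilon\|e^v\|_p\qquad(p=1,2).$$
For small $\varepsilon$, normalizing gives $\|f_\theta-f\|_2\le C\varepsilon\|f\|_2$.

In (a), $T$ and $\log(1/\beta)$ are polynomial in $K/\varepsilon$, and $\log V\le CD$. In (b) they are polynomial in $KV/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes both parts. ∎

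### S1.3 Proof of Theorem 3

*Proof of (b).* For a uniform index and $x\sim\mu$, the variable $\log(|\psi_{\mathbf i}(x)|/\rho)$ is a sum of $D$ independent, identically distributed, centered terms. By (1) they have a finite exponential moment.

For $T=C\sqrt{D\log D}$, Bernstein's inequality and a union bound give $\mathbb E\mu(\Omega\setminus\Omega_T)\le D^{-2}$. Hence $\mu(\Omega\setminus\Omega_T)\le1/D$ with probability at least $1-1/D$.

Repeat the proof of Theorem 2(b) with this $T$, with $\delta=1/D$ and with $v=\phi_1(x_1)$. Here $\beta$ is constant, so $1/D\le\beta$ for large $D$. On $\Omega_T$ we have $\|\eta\|_\infty\le\rho e^T$. Property 3 bounds the condition number there by $VNe^{2T}$. ∎

For (a) we may sample with replacement, since the two sampling laws differ by at most $K^2/R^D$ in total variation.

**Lemma S8.** *There is $c>0$ with the following property. Let $b=2c\sqrt{D\log D}$. With probability tending to one over the indices and $x\sim\mu$, we have $|\log\|\eta(x)\|_\infty|\le D^2$, and at most $D^{1/4}$ features satisfy $|\eta_k(x)|\ge e^{-b-1}\|\eta(x)\|_\infty$.*

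*Proof.* Take an infinite independent sequence $x_1,x_2,\dots$. Let $\sigma_d^2$ be the variance of $\log|\phi_j(x_d)|$ over uniform $j$, and put $\sigma^2=\mathbb E\sigma_d^2$. This is finite by (1). It is positive because $\phi_0=1$ while $\phi_1$ is continuous and has a zero.

By the strong law, (1) and the Borel–Cantelli lemma, almost surely
$$\frac1D\sum_{d\le D}\sigma_d^2\to\sigma^2,\qquad\max_{d\le D,\,j}\big|\log|\phi_j(x_d)|\big|=O(\log D).$$
Condition on such a sequence. The first claim follows at once.

The variables $Y_k=\log|\eta_k(x)|$ are now independent and identically distributed, and each is a sum of $D$ independent terms. Put $\bar Y_k=(Y_k-\mathbb EY_k)/(\sigma\sqrt{D\log D})$. For fixed real $\tau$, a Taylor expansion of each term gives
$$\log\mathbb Ee^{\tau\bar Y_k\log D}=(\tau^2/2+o(1))\log D.$$
The Gärtner–Ellis theorem at speed $\log D$ (Dembo and Zeitouni, 1998, Theorem 2.3.6) yields
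$$\mathbb P(\bar Y_k>t)=D^{-t^2/2+o(1)}\qquad\text{for each fixed }t>0.$$

Passing to subsequences, assume $\log K/\log D\to r'\in[0,r]$. If $r'<1/4$, the second claim is trivial. Otherwise put $t=\sqrt{2r'}$ and $\gamma=1/(10\sqrt{2r})$, so that $t>2\gamma$.

We have $K\,\mathbb P(\bar Y_k>t-\gamma)\to\infty$, so $\max_k\bar Y_k>t-\gamma$ with probability tending to one. The expected number of $k$ with $\bar Y_k>t-2\gamma$ is
$$D^{2\gamma t-2\gamma^2+o(1)}\le D^{1/5}$$
for large $D$. By Markov's inequality, this number is at most $D^{1/4}$ with probability tending to one.

Take $c=\gamma\sigma/4$, so that $b+1\le\gamma\sigma\sqrt{D\log D}$ eventually. Dominated convergence removes the conditioning. ∎

*Proof of (a).* Let $q=\lfloor\log\|\eta(x)\|_\infty\rfloor$. Round each $\eta_k(x)$ toward zero to a multiple of $e^{q-b}$, obtaining $\tilde\eta(x)$. Then
$$\|\tilde\eta-\eta\|_\infty\le e^{-b}\|\eta\|_\infty.$$
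Set $Z=\tilde\eta(x)$ on the event of Lemma S8, and $Z=*$ otherwise. On that event $\tilde\eta$ has at most $D^{1/4}$ nonzero entries. The number of possible values of $Z$ is therefore at most
$$1+(2D^2+1)\big(K(2e^{b+1}+1)\big)^{D^{1/4}}=e^{o(D)}.$$

Let $\mathbf I$ be the list of sampled indices, and let $I$ denote mutual information. The $x_d$ are independent given $\mathbf I$, so
$$\sum_dI(x_d;Z\mid\mathbf I)\le I(x;Z\mid\mathbf I)=o(D).$$
Permuting the coordinates of $x$ and of all indices together leaves $Z$ and the joint law unchanged. The $D$ terms are thus equal, and $I(x_1;Z\mid\mathbf I)=o(1)$.

Let $g=(f_*-1)/\|f_*\|_\infty$. By Pinsker's inequality, Lemma S8 and Markov's inequality, with probability tending to one over $\mathbf I$,
$$\sup_{0\le\tilde G\le1}\Big|\int g\,\tilde G(Z)\,d\mu\Big|=o(1),\qquad\mu(Z=*)=o(1).\tag{S.4}$$

Given a decoder, write $G=\min(1,f_F/\|f_*\|_\infty)=\min(1,e^{F(\eta)+t})$ for a constant $t$. Define $\tilde G(z)=\min(1,e^{F(z)+t})$ and $\tilde G(*)=0$. Wherever $Z\ne*$ and $\kappa_F\le e^{b/2}$, we have $|G-\tilde G(Z)|\le e^{-b/2}$. By (S.4),
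$$\Big|\int gG\,d\mu\Big|\le\mu\{\kappa_F>e^{b/2}\}+o(1),$$
uniformly in $F$. Inequality (S.1) completes the proof. ∎

## S2 Injectivity of the Rotated Encoding on $\mathbb T^D$

We prove Remark 1. Call an index *separating* if its frequency vector $w$ has an entry $0$, has an entry $1$, and has odd $|w|^2$.

The block vector of a separating index is injective. Indeed, suppose $\Psi_\lambda(x)=\Psi_\lambda(y)$ and put $z=x-y$. Then $\langle w',z\rangle\in2\pi\mathbb Z$ for every signed permutation $w'$ of $w$. Exchanging the entries $0$ and $1$ shows that all $z_d$ agree modulo $2\pi$. Changing the sign of the entry $1$ gives $2z_d\equiv0$. The case $z=(\pi,\dots,\pi)$ is excluded because $\sum_dw_d$ is odd.

A uniform index is separating with probability tending to $1/2$. If $K\ge5D$, at least $2D+1$ sampled indices are therefore separating with probability tending to one.

Injectivity of $\eta$ depends only on the span of the sampled rows of each $A_\lambda$, so we may replace these rows by independent Gaussian vectors. For $x\ne y$, the equation $\eta(x)=\eta(y)$ imposes $2D+1$ independent linear conditions on $2D+1$ chosen separating rows. The pairs $(x,y)$ form a manifold of dimension $2D$. The rows admitting a collision thus lie in the smooth image of a manifold of smaller dimension, which is a null set.

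When $\eta$ is injective, the networks with $L=2$ form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem they are dense in $C(\mathbb T^D)$. ∎
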